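# Optimal Mistake Bounds for Sparse Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Winnow learns prediction suffix trees (PSTs) with a mistake bound that grows with the logarithm of the sequence length $T$. This factor is necessary when an adversary picks the features, but in sequence prediction the features come from the sequence itself. We show that this changes the optimal bound. Call a context a *rule* if the tree predicts differently on it than on its parent. We give a deterministic algorithm that makes $O(L+k\log k)$ mistakes whenever some tree with $k$ rules, of any depth, makes $L$. The same algorithm also makes $O((k+L)\log\log T)$ mistakes. A matching lower bound shows that for $L=0$ and $T\ge k^3$ the optimal number of mistakes is $\Theta(k\log\min\{k,\log T\})$. The algorithm is not computationally efficient.

## 1. Introduction

A prediction suffix tree forecasts the next symbol of a sequence from a suffix of the past, and lets the length of that suffix vary with the situation (Ron et al., 1996; Willems et al., 1995). The model is most attractive when a few contexts matter and some of them are long. Standard guarantees are weak in this case. Mixture methods pay for every node on the way to a long context (Helmbold & Schapire, 1997), and self-bounded methods discount a context exponentially in its length (Dekel et al., 2004).

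Karampatziakis and Kozen (2009) applied Balanced Winnow to PSTs and observed that its mistake bound does not need the discount. The bound contains a factor $\log T$ instead. They pointed out that the known lower bound for this factor (Kivinen & Warmuth, 1997) uses adversarial features, so it does not apply to sequences. The issue goes beyond Winnow. Naming one context takes about $\log T$ bits, so description length arguments also give $O(L+k\log T)$ mistakes against a tree with $k$ relevant contexts and $L$ errors.

Here we show that the dependence on $T$ can be removed. Over sequences of unrestricted length, the optimal number of mistakes is
$$\Theta(L+k\log k),$$
however long the contexts are. For sequences of length $T\ge k^3$ and $L=O(k)$, it is
$$\Theta(k\log\min\{k,\log T\}).$$
The upper bounds rest on one observation. Appending a symbol maps the suffix tree of the sequence into itself and tears it in only a few places. Information about the relative position of two contexts can therefore be bought once and reused as both are extended.

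Section 2 defines the problem and shows that Winnow itself does pay $\log T$. Section 3 proves the upper bounds and section 4 the lower bound. We compare with earlier work in section 5 and conclude in section 6.

## 2. Background

Logarithms are in base 2 and $\lambda$ is the empty string. The learner predicts the symbols $y_1,\dots,y_T\in\{0,1\}$ in order, where $T\ge4$. We write $y_1^t$ for the first $t$ of them.

We identify a PST with a function $f:\{0,1\}^*\to\{0,1\}$ that predicts $f(y_1^{t})$ for $y_{t+1}$. For a nonempty string $w$, let $w^-$ be $w$ without its first symbol. We call $w$ a *rule* if $f(w)\ne f(w^-)$. Thus $f$ follows the longest rule that is a suffix of the history, and predicts $f(\lambda)$ if there is none.

### 2.1. Rules and Margins

The competitors of Karampatziakis and Kozen (2009) are weight vectors. After its positive and negative halves are merged, such a vector $u$ is indexed by strings and has $\sum_s|u_s|\le1$. It gives a history $x$ the score
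$$\phi(x)=\sum_{s\text{ suffix of }x}u_s(1-\epsilon)^{|s|},$$
and its $\delta$-hinge loss is $H=\sum_t\max\{0,\delta-(2y_t-1)\phi(y_1^{t-1})\}$. We allow $\epsilon=0$ and count $\lambda$ as a suffix. Bounds in terms of rules cover all these competitors.

**Lemma 1.** *For every such $u$ and every $\epsilon\in[0,1)$, some PST has at most $3/(2\delta)$ rules and makes at most $3H/(2\delta)$ errors.*

*Proof.* Draw $\vartheta$ uniformly from $[-\delta,\delta]$ and let $f(x)=1$ exactly when $\phi(x)>\vartheta$. A string $s$ is a rule with probability at most $|u_s|/(2\delta)$. The probability of an error in a round is at most that round's hinge loss divided by $2\delta$. By Markov's inequality, each of the two claims fails with probability at most $1/3$. □

### 2.2. The Logarithm in Winnow's Bound

An adversary who may present arbitrary histories of length up to $T$ can make the learner search for the rule $0^\theta$ by bisection. With $k$ rules in disjoint ranges of lengths, this forces $\Omega(k\log(T/k))$ mistakes. Winnow pays a logarithm even on a single sequence. With $\epsilon=0$ and no depth limit, Balanced Winnow predicts by the sign of $\sum_s\sinh\theta_s$, summed over the suffixes of the history. After a mistake, which includes a zero score, it adds $\alpha(2y_t-1)$ to these parameters.

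**Theorem 1.** *For each fixed $\alpha>0$ this algorithm makes $\Omega(\log a)$ mistakes on $0^a10^a$, although a PST without rules makes one.*

*Proof.* After the symbol 1 we have $\theta_\lambda=0$ and $\theta_{0^i}=\alpha$ for $1\le i\le a$. On the history $0^a10^j$ only $\lambda,0,\dots,0^j$ contribute to the score. Let $0=j_0<j_1<\cdots$ be the values of $j$ at which mistakes occur. From $j_r$ until the next mistake, the score is at least
$$(j-j_r)\sinh\alpha-\sum_{i=0}^r(j_i+1)e^{(r-i+1)\alpha}.$$
Let $C=\max\{2e^\alpha,\,2+2e^\alpha/\sinh\alpha\}$. If $j_i+1\le C^i$ for $i\le r$, the sum is at most $2e^\alpha C^r$. Hence $j_{r+1}+1\le C^{r+1}$, provided that $C^{r+1}\le a$. □

### 2.3. Prediction with Advice

An *advised predictor* is a deterministic predictor that reads from a finite bit string, its advice. The advice may depend on the whole sequence. An integer $n$ is written in it with $O(\log(2+|n|))$ bits (Elias, 1975). If the advice runs out or is malformed, the predictor outputs 0 from then on. Algorithm 1 removes the advice by a weighted majority vote (Littlestone & Warmuth, 1994).

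> **Algorithm 1** Voting over advice strings
>
> 1. Set $m\leftarrow0$. Repeat steps 2 to 4 in every round.
> 2. For each bit string $a$ with $|a|\le m$, run the advised predictor on the history with advice $a$. Let $e(a)$ be its number of mistakes so far.
> 3. Predict by a vote in which $a$ has weight $4^{-|a|}2^{-e(a)}$.
> 4. After a mistake, set $m\leftarrow m+1$.

**Lemma 2.** *If some advice of length $A$ leads to $M$ mistakes, then Algorithm 1 makes $O(1+A+M)$ mistakes.*

*Proof.* Let $V$ be the total weight of all finite strings. It starts at 2 and never increases. The strings that do not vote weigh at most $2^{-m}$, so a mistake lowers $V$ by at least $(V-2^{-m})/4$. By induction, $V\le3(3/4)^m-2^{-m}$ after $m$ mistakes. On the other hand $V\ge4^{-A}2^{-M}$. □

## 3. Learning Sparse Prediction Suffix Trees

Fix a sequence and a PST $f$ with at most $k\ge2$ rules that makes $L$ errors on it. We construct two advised predictors, using tools that we develop first.

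### 3.1. The Suffix Tree of the Sequence

For $0\le t<T$ let $x_t=\#y_1^t$, where $\#$ is a start symbol. We call $x_t$ a *leaf*, and *time $t$* is the moment when $y_{t+1}$ is predicted. A binary string $w$ is a *node* if $aw$ and $a'w$ are suffixes of leaves for two different $a,a'\in\{0,1,\#\}$.

Nodes and leaves form a tree with root $\lambda$, in which the parent of a vertex is its longest proper suffix that is a node. Each node has two or three children, so there are fewer than $T$ nodes. An edge is *inner* if both its ends are nodes. A string *lies on* the edge from $v$ down to $v'$ if it is a suffix of $v'$ longer than $v$. Each string lies on at most one edge.

For a vertex $v$, let $\tau(v)$ be the least $t$ such that $v$ is a suffix of $x_t$. The vertices with $\tau(v)=t$ form a downward path $E_t$ ending at $x_t$. We reserve the word *path* for these sets and call other downward paths *routes*.

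For $t\ge1$, let $w_t$ be the longest suffix of $x_t$ that is a suffix of an earlier leaf. It is a node, and it is the parent of the top vertex of $E_t$. We say that $w_t$ is *visited* at time $t$. The learner can compute $w_t$ and $\tau(w_t)<t$ from the history. The definitions give three facts.

* A node is visited when its second left extension first appears, and once more if a third appears.
* If $wc$ is a node, with $c\in\{0,1\}$, then $w$ is a node. Moreover $\tau(w)<\tau(wc)$, and $w$ is first visited before $wc$ is.
* The routes from $w_t$ to $x_t$, for different $t$, share no edges.

Label each leaf $x_t$ with $y_{t+1}$, and consider any binary labeling $\ell$ of the nodes. A *cut* is an edge whose ends have different labels. We also count the edge into the last leaf $x_{T-1}$ as a cut. Let $b$ be an upper bound on the number of cuts. By the third fact,
$$|\{t:\ell(w_t)\ne y_{t+1}\}|\le b.\tag{1}$$

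If $w\ell(w)$ is a node, we call it the *successor* of the node $w$. Following successors partitions the nodes into chains, which we call *lines*.

**Lemma 3.** *At most $2b$ nodes lack a successor, so there are at most $2b$ lines. A path contains at most one node of each line.*

*Proof.* Call an edge dead if every route that starts with it and ends at a leaf contains a cut. A dead edge that is not a cut has at least two edges directly below it, all of them dead. Counting as in a binary forest whose leaves are cuts, there are at most $2b$ dead edges.

Suppose that two edges directly below $w$ are not dead. Then two leaves with label $\ell(w)$, neither of them the last, extend $w$ to the left by different symbols. The leaves that follow them in time show that $w\ell(w)$ is a node. So each node without a successor has a dead edge directly below it.

The last claim holds because $\tau$ increases strictly along a line. □

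For the labeling $\ell=f$ we may take $b=k+L+1$. Indeed, an edge with differently labeled ends either has a rule lying on it or enters a leaf at which $f$ errs. At most $k$ of the cuts are inner.

This already gives a bound that is free of $T$. Predict at time $t$ the label of the leaf of the path that contains $w_t$. A mistake at a time $t\ge1$ is either counted in (1) or occurs on one of at most $b$ paths that contain a cut. Each such path receives at most $4b$ visits, so there are $O((k+L)^2)$ mistakes. To do better, we must share information between paths.

### 3.2. Tags

Locating a cut by string length takes $\log T$ bits. We replace lengths by integer tags, in which the distance between two neighbors can be shrunk once and then stays small along their lines.

A *window* is a nonempty set of consecutive nodes of a path. Fix a family of disjoint windows. The *anchor* of a window is its first visited node. A *window edge* has both ends in one window. The *border edges* of a window are the edge into its top node, if there is one, and the edge from its bottom node to the next vertex of its path. Fix also a set of window edges, called *squeezed*.

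We define tags $\mathrm{in}(w)$ and $\mathrm{out}(w)$ by induction on $\tau(w)$. Both are 0 at $\lambda$, the only node of $E_0$. For a node $w=vc$ of $E_t$ with $t\ge1$, let
$$\mathrm{in}(w)=\mathrm{out}(v)+1,\qquad \mathrm{out}(w)=\mathrm{in}(w)+\sigma(w)+\mathrm{out}(w_t)-\mathrm{in}(w_t).\tag{2}$$
The *in-gap* of an inner edge is the in-tag of its lower end minus that of its upper end, and the *out-gap* is defined likewise. The shift $\sigma$ is 0 at anchors and outside windows. Going down a window edge, $\sigma$ changes by 1 minus the in-gap if the edge is squeezed, and does not change otherwise.

**Lemma 4.** *All gaps are positive. Moreover:*

*(a) a squeezed edge has out-gap 1;*

*(b) an inner edge that is neither squeezed nor a border edge has equal in-gap and out-gap;*

*(c) the in-gap of an inner edge $(vc,v'c)$ is the sum of the out-gaps on the route from $v$ to $v'$.*

*Proof.* Claims (a) to (c) follow by subtracting instances of (2). We prove positivity for the edges into the nodes of $E_t$ by induction on $t$.

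The in-gap of such an edge is positive by (c), or, if its upper end is $\lambda$, because earlier out-tags are nonnegative. Within a window, $\mathrm{in}+\sigma$ is then strictly increasing downward. Its value at $w$ lies between $\mathrm{in}(w)$ and the in-tag of the anchor, so it stays within the range of the window's in-tags. Hence $\mathrm{in}+\sigma$ is strictly increasing along the nodes of $E_t$ and exceeds $\mathrm{in}(w_t)$. By (2) the out-gaps are positive. □

When $w$ is first visited, the nodes $v$ and $w_t$ in (2) have been visited already. The learner can therefore maintain the tags of all visited nodes, provided that it finds $\sigma(w)$ at each first visit.

### 3.3. A Bound Independent of the Length

In this subsection $\ell=f$ and $b=k+L+1$.

A path is *opened* at the first time $t$ when $w_t$ belongs to it and $f(w_t)=y_{t+1}$ differs from the label of its leaf. Its nodes visited up to and including that time are *early*. They divide its other nodes into stretches, where stretch $i$ consists of the non-early nodes with exactly $i$ early nodes above them. Assign each inner cut of the path to stretch $i$ if exactly $i$ early nodes lie at or above its upper end. The windows are the nonempty stretches that are assigned a cut. There are at most $k$ of them.

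Next we choose the squeezed edges. Define two sets $I$ and $J$ of inner edges, by induction on the length of the lower end.

* An edge is in $I$ if it has the form $(vc,v'c)$, every node on the route from $v$ to $v'$ has label $c$, and every edge of that route is in $J$. We call this route its *source*.
* An edge is in $J$ if it is in $I$ or is a window edge, and it is not a border edge.

We squeeze the window edges that are not in $I$. Removing them splits the windows into *pieces*. A piece is *long* if it has at least two nodes.

**Lemma 5.** *The number $U$ of squeezed edges is at most $2b+3k$. There are at most $4k$ long pieces. Every edge of $I$ has in-gap at most $U$.*

*Proof.* For a set $F$ of edges, let $\gamma(F)$ be the number of its connected components, ignoring isolated vertices. We compare $I$ and $J$ in two ways.

First delete from $J$ the at most $k$ inner cuts. Let $C$ be a component of what remains, and let $c$ be the common label of its nodes. Call a node of $C$ a survivor if it has a successor. If two survivors are incomparable and have lowest common ancestor $v$, their successors extend $vc$ by different symbols. So $v$ is a survivor too.

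Hence every survivor $v'$ except one has a nearest survivor $v$ above it in $C$. A node strictly between $vc$ and $v'c$ would come from a survivor strictly between $v$ and $v'$. Therefore $(vc,v'c)$ is an edge, and it is in $I$. These edges form a connected set, possibly empty. Their number is at least the number of edges of $C$ minus the number of its non-survivors. Every edge of $I$ arises in this way from exactly one component. With Lemma 3 we get
$$|I|\ge|J|-k-2b,\qquad\gamma(I)\le\gamma(J)+k.\tag{3}$$

Second, obtain $J$ from $I$ by adding the squeezed edges one window at a time and then deleting at most $2k$ border edges. Suppose a window has $m$ long pieces. Since we are in a tree, they lie in different components until the edges of this window are added. That addition therefore changes $\gamma$ by at most $1-m$. If $m^*$ is the total number of long pieces, then
$$|J|\ge|I|+U-2k,\qquad\gamma(J)\le\gamma(I)+k-m^*+2k.\tag{4}$$
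The first two claims follow from (3) and (4).

By Lemma 4, the in-gap of an edge of $I$ is a sum over its source, in which each term is either 1, from a squeezed edge, or the in-gap of another edge of $I$. An edge $(v,v')$ belongs to the source of at most one edge of $I$, namely the one on which $v'f(v')$ lies. Expanding the sum repeatedly thus counts each squeezed edge at most once. □

The *position* $\mathrm{pos}(w)$ of a window node is the sum of the out-gaps from the top of its window down to $w$. The *width* of a piece is the difference of the in-tags of its ends. By Lemmas 3 and 5, positions and widths are $O(b^2)$. We rank the pieces of each window from top to bottom.

> **Algorithm 2** The first advised predictor, at time $t\ge1$
>
> 1. Let $w=w_t$ and let $E$ be its path.
> 2. If this is the first visit to $w$, compute its tags. If $w$ is in a window, find its position in order to do so.
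> 3. If $E$ is open, predict $f(w)$. Otherwise predict the label of the leaf of $E$.
> 4. If the prediction was wrong and $E$ is not open, read a bit that says whether $f(w)=y_{t+1}$. If so, open $E$ and read its description.

**Lemma 6.** *Algorithm 2 can be carried out with $O(L+k\log k)$ bits of advice, and it makes $O(k+L)$ mistakes.*

*Proof.* A mistake at a time $t\ge1$ is either counted in (1) or opens a path. An opened path contains a cut, so there are at most $2b+1$ mistakes in all.

The description of a path gives the label of its top node, the number of its inner cuts, the stretch of each, and which of these stretches are empty. From then on the learner can tell by comparing lengths whether a visited node is in a window, and it knows $f$ at the other visited nodes of the path. For each window the description also gives:

* the label of its top node and the positions at which $f$ changes;
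* the number of its pieces;
* the rank and width of each long piece.

By Lemma 5, all descriptions together take $O(b+k\log b)$ bits.

It remains to find $\mathrm{pos}(w)$ at the first visit to a window node $w$. The position determines $f(w)$. If $a$ is the anchor, it also determines
$$\sigma(w)=\mathrm{in}(a)+\mathrm{pos}(w)-\mathrm{pos}(a)-\mathrm{in}(w).$$

At the first visit to a piece, the learner reads its rank. Consecutive pieces are at distance 1, so the rank gives the position of the top of the piece. If the piece is long, the learner also reads the offset of $w$ from that top, which takes $O(\log b)$ bits. It now knows the range of the in-tags of the piece. In-tags increase strictly along a path, so later visits to this piece are recognized and placed without advice. In particular, the learner can tell when a piece is new.

The ranks are coded as follows. By comparing lengths, the learner finds the nearest visited pieces above and below in the window. The new piece splits the interval of unvisited ranks between them into two parts. The advice says which part is smaller and gives its size $d$. In a window with $n$ pieces, the pieces with $d\ge2^i$ are more than $2^i$ apart and have rank above $2^i$, so there are at most $n/2^i$ of them. Summing over $i$ gives $\sum\log(2+d)=O(n)$. There are at most $U+k=O(b)$ pieces in all.

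The total advice is $O(b+k\log b)$. This is $O(L+k\log k)$ because $k\log(b/k)\le b$. □

### 3.4. A Doubly Logarithmic Bound

A window above may contain $2b$ nodes. We now shrink windows to
$$B=\lceil\log T\rceil^3$$
nodes. For this purpose, relabel each node with the symbol that follows its first visit, and let $\ell$ denote the new labeling. By (1), at most $k+L+1$ labels change. A node touches at most four edges, so we may take $b=5(k+L+1)$. Cuts and lines now refer to this labeling.

**Lemma 7.** *There is a labeling $g$ of the nodes with the following properties.*

*(a) The nodes where $g\ne\ell$ can be partitioned into $O(b)$ runs, each of at most $B$ consecutive nodes of a path that contains an inner cut.*

*(b) Given $O(b)$ bits at the start, and $O(j\log B)$ further bits for a path with $j\ge1$ cuts, the learner can evaluate $g$ at every visited node of that path.*

*Proof.* Let $N(w)$ be the number of leaves below the node $w$, and call $s(w)=\lfloor\log N(w)\rfloor$ its level. If a node $z$ is a substring of $w$, then $s(z)\ge s(w)$. Call $w$ light if at most $\frac34N(w)$ of the leaves below it have label $\ell(w)$. The successor of a light node has at most $\frac34N(w)$ leaves. So each line has $O(\log T)$ light nodes, and there are $O(b\log T)$ in all.

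We first give the learner an estimate of the level. Choose a set of lines that meets every run of $B$ consecutive nodes of a path. If $2b<B$ there are no such runs and we choose nothing. Otherwise there are fewer than $T$ runs, and by Lemma 3 each meets $B$ different lines. Hence $\lceil(2b/B)\ln T\rceil$ random lines succeed with positive probability.

For each chosen line and each level that occurs on it, call its shortest node of that level a marker. A marker $z$ is described by $\tau(z)$, $|z|$ and $s(z)$. Listing all markers takes $O((b/B)\log^3T)=O(b)$ bits. Put
$$\hat s(w)=\min\{s(z):z\text{ is a marker and a substring of }w\},$$
with $\min\emptyset=\infty$. The learner can evaluate $\hat s$ at a visited node, since every marker inside that node has already occurred. The function $\hat s$ does not increase down a path. It is at least $s$, and it equals $s$ on the chosen lines.

A *block* is the set of nodes of a path with a given value of $\hat s$. On each block, let $g$ be the most common label in the block. Then $g$ changes at most $j$ times along a path with $j$ cuts. Its first value and the values of $\hat s$ at which it changes take $O(j\log\log T)$ bits. This proves (b).

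Consider a block with at least $B$ nodes, and let $w^*$ be the $B$-th from the bottom. Any node $w$ of the block at or above $w^*$ has a node $w'$ of a chosen line at or below it in the block. Then
$$\hat s(w)=s(w')\le s(w)\le\hat s(w).$$
So $w$ and $w^*$ have the same level, and $N(w)<2N(w^*)$. Let $c$ be the most common label among the leaves below $w^*$. More than $N(w)/4$ of the leaves below $w$ have label $c$, so $w$ is light unless $\ell(w)=c$. Thus, in any block, the number of nodes where $g\ne\ell$ is at most $B$ plus the number of light nodes in the block.

At most $b$ blocks contain a cut, and $g=\ell$ on the others. So $g\ne\ell$ at $O(bB)$ nodes. Within blocks these nodes form at most $b$ maximal runs, because each such run touches its own cut inside its block. Splitting the long runs proves (a). □

**Lemma 8.** *There is an advised predictor that reads $O((k+L)\log\log T)$ bits and makes $O(k+L)$ mistakes.*

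*Proof.* On a second visit to $w$, predict $\ell(w)$. By (1) this causes at most $b$ mistakes. On first visits to the nodes of a path, predict the label of its leaf until this fails. The failure *opens* the path, and the nodes visited strictly before it are *early*. At most $b$ paths are opened, and they include every path with an inner cut.

At the opening, the learner reads the description of $g$ on the path. It lists from top to bottom the early nodes where $g\ne\ell$, and reads how many of them belong to each successive run of Lemma 7 that contains any. In each such run, it flips $g$ from the first early node to the last. This takes $O(\log B)$ bits per run.

What remains of each run is at most two intervals without early nodes. These intervals are the windows, and there are $n=O(b)$ of them. The modified $g$ differs from $\ell$ exactly on the windows.

Squeeze every window edge. Split the windows into *pieces* at the edges whose in-gap exceeds 1, and let $U$ be the number of these edges. Let $I$ and $J$ now be the sets of inner edges with in-gap 1 and out-gap 1, respectively. Lemma 4 gives
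$$|J|\ge|I|+U-2n.$$
By Lemma 3, all but $b+4\cdot2b$ inner edges join two nodes of equal label that both have successors. These successors are again joined by an edge, whose in-gap is the out-gap of the original. This map is injective, so $|I|\ge|J|-9b$. Hence $U\le9b+2n$, and there are $O(b)$ pieces.

The in-tags of a piece are consecutive integers, and $\sigma$ is constant on it. For each piece it has seen, the learner records the path, the anchor, the range of in-tags and the shift. On a first visit to a node $w$ of an open path, it predicts $1-g(w)$ if $\mathrm{in}(w)$ lies in a range recorded for that path. Otherwise it predicts $g(w)$. In-tags increase strictly along the path, so this fails only on the first visit to a piece.

When the learner sees $\ell(w)\ne g(w)$ outside the recorded ranges, which may also happen at the opening, it reads:

* whether $w$ is an anchor, and if not, whether the nearest visited node above it or the nearest below it on the path shares its window;
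* the signed number $d$ of edges from the anchor $a$ down to $w$;
* the numbers of nodes of the piece above and below $w$.

These $O(\log B)$ bits give the range of the new piece and its shift $\sigma(w)=\mathrm{in}(a)+d-\mathrm{in}(w)$. Nodes outside windows have shift 0, so all tags can be maintained. Altogether there are $O(b)$ mistakes and $O(b\log B)$ bits of advice. □

### 3.5. Mistake Bound

We can now state the main result.

**Theorem 2.** *There is a deterministic algorithm, without parameters, with the following guarantee. If some PST with at most $k\ge2$ rules makes $L$ errors on a sequence of length $T\ge4$, then the number of mistakes of the algorithm on that sequence is*
$$O\big(\min\{\,L+k\log k,\ (k+L)\log\log T\,\}\big).$$

*Proof.* Let the first bit of advice select one of the predictors of Lemmas 6 and 8, and apply Lemma 2. □

By Lemma 1, against a weight vector with $\delta$-hinge loss $H$, where $\delta\le1$, the algorithm makes
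$$O\!\left(\frac H\delta+\frac1\delta\log\frac2\delta\right)\tag{5}$$
mistakes. This holds for every discount $\epsilon$, including $\epsilon=0$. The bound of Karampatziakis and Kozen (2009) is $\max\{2H/\delta+8\ln T/\delta^2,\,64/\delta^3\}$. Thus (5) keeps the order of the loss term, drops the dependence on $T$, and is nearly linear in $1/\delta$.

Their algorithm is far cheaper to run. Ours stores the history and, after $m$ mistakes, simulates about $2^{m+1}$ predictors.

## 4. Lower Bound

A string without the discount of section 2.1 can be tested against a threshold by bisection, but here the competitor must pay for writing down each query. We therefore let $n$ queries serve $n$ thresholds at once. The sequence carries each query past all the thresholds, at the cost of doubling in length for each one.

**Theorem 3.** *Let $k\ge3$ and $T\ge k^3$. For every learner, possibly randomized, there is a sequence of length $T$ on which some PST with at most $k$ rules makes no errors and the learner makes $\Omega(k\log\min\{k,\log T\})$ mistakes in expectation.*

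*Proof.* We give a distribution over such sequences. Flipping a PST at a single string adds at most three rules, so each error can be removed at that price.

If $\min\{k/17,\frac13\log T\}<2$, the claim is $\Omega(k)$, and $\lfloor k/3\rfloor$ random symbols followed by zeros suffice. Otherwise let $n=2^h$ be the largest power of two not exceeding this minimum, and let $G=\lfloor k/(17n)\rfloor$.

*The sequence.* Call $\langle a\rangle=0^a1$ a word. The sequence has $G$ independent groups. Divide the words with $1\le a\le G(3n+1)$ equally among the groups. Within a group, name the $n$ shortest words $D_1,\dots,D_n$ in order of length, and name the others $P_1,\dots,P_n,Q_0,\dots,Q_n$.

Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\{1,\dots,n\}$. For $1\le i\le n$ let $S_0(i)=D_iQ_0$, write $Z_j=S_j(n)$, and define
$$S_j(i)=\begin{cases}S_{j-1}(i)\,Q_j&\text{if }i<\theta_j,\\ S_{j-1}(i)\,P_j\,Z_{j-1}\,Q_j&\text{if }i\ge\theta_j.\end{cases}$$
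The string $Z_j=Z_{j-1}P_jZ_{j-1}Q_j$ does not depend on the thresholds. By induction on $j$,
$$0\,S_j(i)\text{ is a suffix of }S_j(i')\quad\text{whenever }i<i'.\tag{6}$$
If $i$ and $i'$ are on the same side of $\theta_j$, both strings receive the same extension. If $i<\theta_j\le i'$, we use that $0\,S_{j-1}(i)$ is a suffix of $Z_{j-1}$.

The group lists the strings $S_n(i)$ for $1\le i<n$ in bisection order: first $i=n/2$, then the odd multiples of $n/4$, and so on. Each string has at most $2^{n+2}$ words, and each word has length at most $5Gn$. The groups together have length at most $20(Gn)^22^n\le k^22^n\le T$. We pad with zeros.

*The competitor.* For a string $u$ that ends in 1, its last word is its longest suffix of the form $0^a1$. We define the next word $\Phi(u)$ from the last word, within the group of that word.

* After any $D_i$ comes $Q_0$.
* After any $P_j$ comes $D_n$.
* After $Q_{j-1}$, for $1\le j\le n$, comes $P_j$ if $u$ ends with $S_{j-1}(\theta_j)$ but not with $1P_jZ_{j-1}$. Otherwise comes $Q_j$.

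In all other cases $\Phi(u)$ is undefined.

Suppose that $u$ is empty, or ends in 1 with a last word other than $P_1,\dots,P_j$. We claim that $\Phi$ extends $uD_i$ to $uS_j(i)$. This is clear for $j=0$. For $j\ge1$, induction brings us to $uS_{j-1}(i)$. This string does not end with $1P_jZ_{j-1}$, by (6) if $i<n$ and by the assumption on $u$ if $i=n$. By (6), it ends with $S_{j-1}(\theta_j)$ exactly when $i\ge\theta_j$.

If $i<\theta_j$, then $\Phi$ appends $Q_j$. Otherwise it appends $P_j$ and $D_n$. By induction it completes $Z_{j-1}$, after which the string ends with $1P_jZ_{j-1}$ and $\Phi$ appends $Q_j$. This proves the claim.

Let $f(u0^a)=1$ when $u$ ends in 1 and $\Phi(u)=\langle a\rangle$, and let $f$ be 0 elsewhere. For $|u|\ge2$, we can have $\Phi(u)\ne\Phi(u^-)$ only if $u=\langle a\rangle$ with $a\le G(3n+1)+1$, or if $u$ is one of the $2Gn$ strings tested above. These are at most $7Gn$ strings. Each gives at most two rules of $f$, and $f$ has no other rules.

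By the claim, $f$ errs only on the last symbol of the first word of each listed string. Removing these fewer than $Gn$ errors leaves at most $17Gn\le k$ rules.

*The mistakes.* Fix a group and an index $j$. The sequence depends on $\theta_j$ only through the comparisons $i\ge\theta_j$, which are revealed in bisection order. In each of the $h$ stages, one value of $i$ bisects the interval in which $\theta_j$ is known to lie. Given the past and all the other thresholds, the word after $S_{j-1}(i)$ is then equally likely to be $P_j$ or $Q_j$. The first symbol at which these two words differ is a fair coin.

These symbols occupy distinct positions, so the expected number of mistakes is at least $Gnh/2$. Finally, $Gn\ge k/34$, $h\ge1$ and $n>\min\{k,\log T\}/34$. □

Theorems 2 and 3 match for $L=O(k)$ and every $T\ge k^3$. Also, $L$ random symbols force $L/2$ expected mistakes, so the optimal bound over sequences of unrestricted length is $\Theta(L+k\log k)$.

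When $\epsilon=0$, a PST with $k$ rules is represented by a weight $\pm1$ at the root and $\pm2$ at each rule. Dividing by $2k+1$ gives a vector of margin $1/(2k+1)$. Hence the second term of (5) cannot be improved either.

## 5. Related Work

The closest works are (Karampatziakis & Kozen, 2009), which raised the question answered here, and (Dekel et al., 2004). The perceptron bound of the latter has no $\log T$, but it relies on the discount and deteriorates exponentially with the depth of a rule. Mixtures over prunings (Willems et al., 1995; Helmbold & Schapire, 1997; Pereira & Singer, 1999) pay a constant for each node of the competitor. This is excellent for small trees, but a single rule at depth $d$ costs order $d$.

The number of rules is the cutsize studied in online labeling of graphs and trees (Herbster et al., 2008; Cesa-Bianchi et al., 2009). There an adversary chooses the vertices, and a logarithmic dependence on path lengths is unavoidable. Adversarial inputs also appear in the online theory of autoregressive models (Doron-Arad et al., 2026). Describing a text by a few contexts of arbitrary length is the idea behind antidictionary compression (Crochemore et al., 2000).

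Kosoy (2026) gives an efficient predictor with $O(z\log T)$ mistakes on sequences with $z$ LZ77 phrases, and Avnery (2026) implements such predictors with the run-length Burrows–Wheeler transform. Their bounds use a different complexity measure and depend on $T$.

Several of our tools are standard. The tree of section 3.1 and its order of growth are those of Weiner (1973), and its nodes are the left special factors of combinatorics on words (Cassaigne, 1997). Voting over simulated predictors that guess hidden information appears, for example, in (Ben-David et al., 2009). Lemma 1 is the usual rounding at a random threshold. To our knowledge, the tags, the bounds of Theorem 2 and the construction of Theorem 3 are new.

## 6. Conclusions

We determined the price of learning a PST with $k$ rules of unknown length from a single sequence. Each rule costs $\Theta(\log\min\{k,\log T\})$ mistakes in the noiseless case with $T\ge k^3$, compared with $\Theta(\log T)$ for adversarial contexts. Over sequences of unrestricted length, each error of the competitor adds only a constant.

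Two questions remain open. We do not know whether the two upper bounds can be merged into $O(L+k\log\log T)$. We also do not know whether the optimal rates can be attained in polynomial time. The only polynomial time guarantee proved here is the $O((k+L)^2)$ bound of section 3.1.
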